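# The Limit of Dimensionality Correction: A Sharp Threshold for Logistic Regression with Nearly Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

When the number of features $d$ is proportional to the sample size $n$, logistic regression needs a dimensionality correction. Corrections such as SLOE are derived for Gaussian features, and are used in the expectation that they tolerate departures from that assumption. We determine when any method can tolerate even the smallest departures. Let the feature density be within a factor $e^{\pm\varepsilon}$ of the standard Gaussian density. We give an explicit threshold $\kappa_\star(\gamma)$ for $d/n$, depending on the signal strength $\gamma$. Above it, for every $\varepsilon>0$, a coefficient cannot be estimated at the rate $n^{-1/2}$, and no asymptotically unbiased estimator of the coefficient vector has bounded mean squared error. Below it, both tasks are possible for small $\varepsilon$, and we find the exact minimax constants as $\varepsilon\to0$. The threshold lies strictly inside the region where the maximum likelihood estimator (MLE) exists. For weak signals it is about $0.4795$, while the MLE exists up to $1/2$.

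## 1 Introduction

Logistic regression describes an outcome $Y\in\{0,1\}$ given features $X\in\mathbb R^d$ by

$$P(Y=1\mid X)=g(\beta^\top X),\qquad g(t)=1/(1+e^{-t}).\tag{1}$$

The model leaves the distribution of $X$ unspecified, and classical confidence intervals (CIs) do not need to know it. Those intervals fail when $d/n\to\kappa>0$. Sur and Candès (2019) showed how to correct them for Gaussian features, and Yadlowsky, Yun, McLean and D'Amour (2021) made the correction practical with their leave-one-out method SLOE. On the basis of simulations, the latter authors suggest that it is also a good approximation for sub-Gaussian features. They also raise the question of the separable regime, where the MLE does not exist.

Behind both points is a more basic question. At which aspect ratios does *some* correction work without an exact model for the features?

We answer this question for features whose density is uniformly close to the Gaussian density. There is a sharp threshold, and it comes before the MLE ceases to exist. Beyond it, an arbitrarily small perturbation of the features in finitely many unknown directions defeats every procedure, whatever its computational cost. This impossibility extends to every larger class of features, including the sub-Gaussian class. Below the threshold, we construct an estimator whose risk matches the lower bound.

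## 2 Preliminaries

In this section we review the Gaussian theory and what is known beyond it, and then define the model. Throughout, $d/n\to\kappa\in(0,\infty)$ and $\gamma>0$. In scalar formulas, $\theta\sim\mathsf N(0,\gamma^2)$, $Y\mid\theta\sim\mathrm{Bernoulli}(g(\theta))$, and $Z$ is an independent standard normal.

### 2.1 Corrections for Gaussian Features

For Gaussian features with $\operatorname{var}(\beta^\top X)=\gamma^2$, the MLE exists asymptotically when $\kappa$ is below

$$\kappa_{\rm MLE}(\gamma)=\min_{t\in\mathbb R}E\big(Z-t(2Y-1)\theta\big)_+^2,$$

and fails to exist when $\kappa$ is above it (Candès and Sur, 2020). Below this frontier, and for any covariance matrix, a rescaled MLE gives root-$n$ inference for coefficients of order $n^{-1/2}$ (Zhao, Sur and Candès, 2022). SLOE estimates the rescaling from leave-one-out logits. Bellec (2025) gives other observable adjustments, and Sterzinger (2026) treats a penalized estimator. With Gaussian features of known covariance, Chen, Liu and Mukherjee (2024) obtain root-$n$ estimators for every finite $\kappa$.

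### 2.2 Beyond Gaussian Features

Chen, Liu and Mukherjee also cover linear transforms of independent coordinates when $\beta$ is delocalized. In general, however, the limiting behavior of M-estimators depends on the feature distribution (El Karoui, 2018). For general designs, the jackknife gives root-$n$ inference when $n$ exceeds roughly $d^{3/2}$ (Lin et al., 2024). Higher-order debiasing reaches $d\log^2n=o(n)$ for linear projection parameters (Chang and Kuchibhotla, 2026). These results do not locate an aspect ratio at which all methods fail.

### 2.3 Nearly Gaussian Features

Let $\mathcal P_n(\varepsilon)$ consist of the laws of $(X,Y)$ satisfying (1) for which $X$ has a density $q$ with respect to $\mathsf N(0,I_d)$ and

$$e^{-\varepsilon}\le q\le e^{\varepsilon},\qquad \big|\|\beta\|-\gamma\big|\le\varepsilon,\qquad|\beta_1|\le\varepsilon .$$

Both $q$ and the direction of $\beta$ are unknown, and $\varepsilon$ does not shrink with $n$. The last condition says that the coefficient of interest carries little of the total signal. For $n$ i.i.d. observations, define

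$$R_n(\varepsilon)=\inf_{\hat\beta_1}\sup_{P\in\mathcal P_n(\varepsilon)}E_P(\hat\beta_1-\beta_1)^2 .$$

## 3 A Sharp Threshold for Dimensionality Correction

### 3.1 The Information in a Corrupted Logit

After an ideal correction, a leave-one-out logit behaves like $\theta+\sqrt sZ$, the true logit corrupted by noise. This is a measurement error problem. Following Stefanski and Carroll (1987), set

$$\Delta_s=\theta+\sqrt sZ+s(Y-\tfrac12).$$

Then $P(Y=1\mid\theta,\Delta_s)=g(\Delta_s)$, so the residual $Y-g(\Delta_s)$ is centered whatever the distribution of $\theta$. Its variance is

$$\mathcal I(s)=\tfrac14e^{-s/8}\,E\Big[\operatorname{sech}\frac\theta2\,\operatorname{sech}\frac{\theta+\sqrt sZ}2\Big].$$

Define

$$\kappa_\star(\gamma)=\max_{s>0}s\,\mathcal I(s),\qquad s_\star=\inf\{s>0:s\,\mathcal I(s)>\kappa\},\tag{2}$$

with $\inf\emptyset=\infty$.

**Proposition 1.** *The function $\mathcal I$ is decreasing. The function $s\mathcal I(s)$ increases strictly from zero to its maximum and then decreases strictly to zero. For every $\gamma>0$, $\kappa_\star(\gamma)<\kappa_{\rm MLE}(\gamma)$.*

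Numerically, $\kappa_\star\approx0.4795$ as $\gamma\to0$, and $\kappa_\star\approx0.31$ at $\gamma^2=5$.

### 3.2 Minimax Risk

**Theorem 1.**

*(a) If $\kappa>\kappa_\star(\gamma)$, then $nR_n(\varepsilon)\to\infty$ for every $\varepsilon>0$. Moreover, fix $M,\delta>0$. For all large $n$ there are two priors on $\mathcal P_n(\varepsilon)$, one with $\beta_1=0$ and one with $\beta_1=M/\sqrt n$, under which the laws of the sample are within $\delta$ in total variation.*

*(b) If $\kappa<\kappa_\star(\gamma)$, then $\liminf_n nR_n(\varepsilon)\ge s_\star/\kappa$ for every $\varepsilon>0$, and*

$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}nR_n(\varepsilon)=\frac{s_\star}{\kappa}=\frac1{\mathcal I(s_\star)} .$$

As $\kappa\to0$, this constant tends to the classical information bound $1/Eg'(\theta)$.

The same threshold governs bias correction of the whole vector. Call a sequence of estimators *asymptotically unbiased* if $\sup_{\mathcal P_n(\varepsilon)}\|E\hat\beta-\beta\|\to0$. Let $V(\varepsilon)$ be the infimum, over such sequences, of $\limsup_n\sup_{\mathcal P_n(\varepsilon)}E\|\hat\beta-\beta\|^2$.

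**Theorem 2.** *If $\kappa>\kappa_\star(\gamma)$, then $V(\varepsilon)=\infty$ for every $\varepsilon>0$. If $\kappa<\kappa_\star(\gamma)$, then $V(\varepsilon)\downarrow s_\star$ as $\varepsilon\downarrow0$.*

The lower bounds hide a perturbation of the features in a few random directions. Informally, if every unbiased leave-one-out logit has noise variance at least $s$, then adding more hidden directions forces the variance up to nearly $\kappa/\mathcal I(s)$. Repeating this step drives it to $s_\star$.

### 3.3 An Estimator That Attains the Bounds

We deform an explicit moment estimator analytically into an estimating equation that is unbiased for every feature distribution. We expand the solution to order $c\log n$ and estimate the resulting polynomial by a U-statistic. Appendix A.3 gives the definition.

**Proposition 2.** *Suppose $s\mathcal I(s)>\kappa$. There are estimators $\hat\beta$ and constants $\varepsilon_1,C>0$, depending only on $(\gamma,\kappa,s)$, such that for $\varepsilon\le\varepsilon_1$, uniformly over $\mathcal P_n(\varepsilon)$,*

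$$\|E\hat\beta-\beta\|=O(1/n),\quad E\|\hat\beta-\beta\|^2\le s+o(1),\quad nE(\hat\beta_1-\beta_1)^2\le s/\kappa+C\varepsilon+o(1).$$

*In addition, $nE(u^\top\hat\beta-u^\top\beta)^2\le C$ for all unit vectors $u$ and large $n$.*

**Remark.** Several ingredients are borrowed. The lower bound uses the cavity method (Talagrand, 2011), and its overlap equation is of the kind found by Barbier et al. (2019) for Bayesian generalized linear models; see also Sáenz and Sur (2026). Exponentially weighted logistic scores come from the measurement error literature (Huang and Wang, 2001). Debiasing by high-order U-statistics follows Robins et al. (2008), Kong and Valiant (2018), and Chang and Kuchibhotla (2026). To our knowledge, the layered construction of hidden directions and the variance analysis up to the threshold are new.

## 4 Applications

### 4.1 Tests and Confidence Intervals

Suppose $\kappa>\kappa_\star(\gamma)$, and consider a test of $\beta_1=0$ with asymptotic level $\delta$ over $\mathcal P_n(\varepsilon)$. By Theorem 1(a), its worst-case power at $\beta_1=M/\sqrt n$ is asymptotically at most $\delta$, for every $M$. Likewise, no CI with uniform asymptotic coverage above $1/2$ has length uniformly $O_P(n^{-1/2})$. Below the threshold, Proposition 2 and Chebyshev's inequality give valid CIs of length $O(n^{-1/2})$ for every unit contrast.

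### 4.2 Predictions

For an independent test point $X$, the mean squared error of the logit $\hat\beta^\top X$ is within a factor $e^{\pm\varepsilon}$ of $E\|\hat\beta-\beta\|^2$. Theorem 2 therefore identifies $s_\star$ as the least noise that unbiased logits can carry. In the terminology of SLOE, the smallest corrupted signal strength compatible with robust debiasing is $\gamma^2+s_\star$.

## 5 Discussion

**Separability is not the limit.** For $\kappa_\star<\kappa<\kappa_{\rm MLE}$, the Gaussian theory holds for every covariance matrix, yet no correction is robust to small changes in the feature density. The impossibility also covers the whole separable regime. Root-$n$ methods there must use exact structure in the features, or further assumptions on $\beta$.

**A decoding interpretation.** The map $s\mapsto\kappa/\mathcal I(s)$ has the form of the state evolution for message passing that recovers the labels from the sufficient statistic $\sum_iX_iY_i$. At zero signal, $1/\kappa_\star\approx2.085$ is the known limit of that algorithm in noiseless binary detection (Tanaka, 2002; Jeon et al., 2015). Here the same number is an information-theoretic barrier. The proofs do not use this interpretation.

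**Limitations.** The upper bound requires small $\varepsilon$, so the covariance and the scalar $\gamma$ are approximately known. We do not show that $\kappa_\star$ is attainable over larger classes, and we leave the case $\kappa=\kappa_\star$ open. We prove neither a polynomial running time nor a normal limit for the estimator.

## A Proofs

The constants $C,c>0$ do not depend on $n$ and may change between lines. We write $\tilde y=y-\frac12$. Lemmas are proved in Appendix B.

### A.1 Proof of Proposition 1

Given $\theta$, the pair $(Y,\Delta_s)$ has density

$$e^{\tilde y\Delta}\,e^{-s/8}\,\phi_s(\Delta-\theta)\big/\big(2\cosh(\theta/2)\big),$$

where $\phi_s$ is the $\mathsf N(0,s)$ density. Hence $E[Y\mid\theta,\Delta_s]=g(\Delta_s)$, and

$$E[(Y-g(\Delta_s))^2\mid\theta]=\tfrac14e^{-s/8}\operatorname{sech}(\theta/2)\,E_Z\operatorname{sech}\big((\theta+\sqrt sZ)/2\big).\tag{3}$$

The right side is even and log-concave in $\theta$, so $\mathcal I(s)$ is nonincreasing in $\gamma$.

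By Parseval's identity, $\mathcal I(s)=e^{-s/8}\int_0^\infty e^{-s\omega^2/2}k(\omega)\,d\omega$. Up to a constant, $k$ is the product of $\operatorname{sech}(\pi\omega)$ and a Gaussian convolution of that function. It is thus positive, even and log-concave, and $\mathcal I$ is decreasing. After the substitution $s=e^a$, $\omega=e^b$, the integrand is jointly log-concave in $(a,b)$. By Prékopa's theorem the integral is log-concave in $a$. Therefore $\log(s\mathcal I(s))$ is strictly concave in $a$, and it tends to $-\infty$ at both ends.

Finally, estimate $Y$ from $(\theta,\Delta_s)$ by clipping $Y+(Z+t\theta)/\sqrt s$ to $[0,1]$. This cannot beat the conditional mean, so

$$s\mathcal I(s)\le E\min\{s,(Z-t(2Y-1)\theta)_+^2\}<E(Z-t(2Y-1)\theta)_+^2 .$$

Take the maximizing $s$ and the minimizing $t$. ∎

### A.2 Lower Bounds in Theorems 1 and 2

Fix $0<s<s_\star$. When $\kappa>\kappa_\star$, this allows any $s>0$. Let $\varepsilon'<\varepsilon/2$ be small.

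**Hidden directions.** A *template* consists of an integer $K$, a number $\rho\in(0,\varepsilon')$, and a smooth function $a(x_2,u)$ on $\mathbb R\times\mathbb R^K$ with bounded derivatives of all orders. We require that $e^a$ have mean one under the standard Gaussian law, and that

$$\sup|a|,\quad\sup\|\nabla_ua\|,\quad\sup\|\nabla_u^2a\|_{\rm op}\quad\text{are all less than }\varepsilon'.$$

In this subsection put

$$\theta=\gamma x_2+\rho u_1,\qquad p(y,x_2,u)=g(2\tilde y\theta)e^{a(x_2,u)},\qquad r=\nabla_u\log p=\rho(y-g(\theta))e_1+\nabla_ua .$$

Write $X=(x_1,x_2,z)$ with $z\in\mathbb R^N$ and $N=d-2$. For an $N\times K$ matrix $W$ with orthonormal columns, let $P_W$ have density $p(y,x_2,W^\top z)$ with respect to $\nu$, the product of counting measure and $\mathsf N(0,I_d)$. Then $P_W\in\mathcal P_n(\varepsilon)$, with $\beta=(0,\gamma,\rho We_1)$.

Draw $W$ uniformly, and then draw the sample from $P_W$. Let $\langle\cdot\rangle$ denote posterior expectation, and set

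$$u_{(i)}=W^\top z_i,\qquad Q_n=E\big[\langle W\rangle^\top\langle W\rangle\big].$$

**The limiting problem.** For $0\preceq Q\preceq I_K$, draw $(y,x_2,u)$ from the template, and then $v\sim\mathsf N(Qu,Q-Q^2)$. For a function $\Phi(y,x_2,u)$, write

$$\widehat\Phi=E[\Phi\mid y,x_2,v]=\frac{E_\xi(\Phi p)(y,x_2,v+\xi)}{E_\xi\,p(y,x_2,v+\xi)},\qquad\xi\sim\mathsf N(0,I_K-Q).$$

Then

$$E\widehat\Phi^2=\sum_yE_{x_2\sim\mathsf N(0,1),\,v\sim\mathsf N(0,Q)}\frac{(E_\xi\Phi p)^2}{E_\xi p}.\tag{4}$$

For bounded continuous $\Phi$, dominated convergence shows that (4) is continuous in $Q$. The continuity is joint with bounded, locally uniform convergence of $\Phi$ and $p$. Define

$$J(Q)=E\,\hat r\hat r^\top,\qquad\mathcal S=\{Q:\kappa Q=(I_K-Q)J(Q)\}.$$

The set $\mathcal S$ is compact. For $Q\in\mathcal S$ put $\Lambda=J(Q)/\kappa$, so that $Q=\Lambda(I_K+\Lambda)^{-1}\preceq\Lambda$.

**Lemma 1.** *If $\varepsilon'$ is small enough, depending only on $\kappa$, then every limit point $Q$ of $Q_n$ lies in $\mathcal S$. Along the corresponding subsequence, $E\langle\Phi(y_1,x_{12},u_{(1)})\rangle^2\to E\widehat\Phi^2$ for every bounded continuous $\Phi$.*

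For $Q\in\mathcal S$, let

$$\lambda(Q)=\min_{c\in\mathbb R^K:\,c_1=1}c^\top\Lambda c,\qquad\mathcal E(Q)=\inf_FE(y-\widehat F)^2,$$

where $F$ ranges over smooth, compactly supported functions of $(x_2,u)$.

**Lemma 2.** *For all small $\varepsilon'$, there is a template such that every $Q\in\mathcal S$ satisfies $\lambda(Q)<\rho^2/s$ and $\mathcal E(Q)<\kappa/s$.*

Use this template. It suffices to argue along subsequences on which $Q_n\to Q$.

**Theorem 2.** Let $\hat\beta$ be asymptotically unbiased, and let $\hat\beta_z$ be its last $N$ coordinates. Let $c$ attain $\lambda(Q)$. Then

$$\rho+o(1)=E[\hat\beta_z^\top Wc]=E[\hat\beta_z^\top\langle W\rangle c]\le\big(E\|\hat\beta_z\|^2\;c^\top Q_nc\big)^{1/2}.$$

Thus $\liminf E\|\hat\beta_z\|^2\ge s$. Using unbiasedness again gives $\liminf E\|\hat\beta-\beta\|^2\ge s-\rho^2$. Letting $\varepsilon'\to0$ and $s\uparrow s_\star$ proves $V(\varepsilon)\ge s_\star$.

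**Theorem 1.** Choose $F$ with $E(y-\widehat F)^2<\kappa/s$. For fixed $t$ and $\tau=t/\sqrt n$, give the features the density

$$q=e^{a}\big[1+\tau x_1\mathbf 1\{|x_1|\le n^{1/4}\}\,(g(\theta)-F)\big],$$

and draw $y$ with logit $\theta+\tau x_1$. For large $n$ this law is in $\mathcal P_n(\varepsilon)$, and it has $\beta_1=\tau$.

Its likelihood ratio against $P_W$ is $1+\tau x_1(y-F)+o(\tau)$ in $L^4$. The law obtained from $P_W$ by adding $\tau(y-F)$ to $x_1$ has the same expansion. The squared Hellinger distance between these two laws is therefore $o(1/n)$. We may replace the first by the second at a cost $o(1)$ in total variation for the whole sample.

Let $\mathbf x=(x_{i1})_{i\le n}$ and $\mathbf e=(y_i-F(x_{i2},u_{(i)}))_{i\le n}$. At $t=0$, the vector $\mathbf x$ is standard Gaussian and independent of everything else. After averaging over $W$, the likelihood ratio is

$$L_t=\big\langle\exp(\tau\,\mathbf x^\top\mathbf e-\tau^2\|\mathbf e\|^2/2)\big\rangle .$$

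Let $L_t'$ be the same expression with $\mathbf e$ replaced by $\bar{\mathbf e}=\langle\mathbf e\rangle$. Writing $\mathbf e'$ for an independent posterior copy, we have

$$E(L_t-L_t')^2=E\big\langle e^{t^2\mathbf e^\top\mathbf e'/n}-2e^{t^2\mathbf e^\top\bar{\mathbf e}/n}+e^{t^2\|\bar{\mathbf e}\|^2/n}\big\rangle.$$

The exponents are bounded. On the event where the Poincaré inequality (8) below holds, they are also $C$-Lipschitz in $(W,W')$. Hence the right side tends to zero.

For each $t$, the law of the sample is thus within $o(1)$ of a Gaussian shift experiment. In that experiment, $\mathbf x\sim\mathsf N(t\bar{\mathbf e}/\sqrt n,I_n)$ given the other data. By Lemma 1, its Fisher information satisfies

$$E\|\bar{\mathbf e}\|^2/n\to E(y-\widehat F)^2<\kappa/s.$$

By Pinsker's inequality, the total variation distance between $t=0$ and $t=M$ is at most $\frac M2\sqrt{\kappa/s}+o(1)$.

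For the risk, apply the van Trees inequality with the squared-cosine prior on $[-M,M]$. Estimators of $t$ can be clipped to this interval, so the loss is bounded and the approximation applies. We obtain

$$\liminf nR_n(\varepsilon)\ge(\kappa/s+\pi^2/M^2)^{-1}.$$

Since $M$ and $s<s_\star$ are arbitrary, part (a) and the lower bound in part (b) follow. ∎

### A.3 Proof of Proposition 2 and the Upper Bounds

By Proposition 1, we can choose $s$ arbitrarily close to $s_\star$ with $s\mathcal I(s)>\kappa$. Proposition 2 therefore implies the remaining parts of both theorems.

**Scores.** A *score* is a function $\varphi(y,t)$ that is entire and of exponential type in $t$. With $\theta\sim\mathsf N(0,\gamma^2)$ again, and $\zeta$ an independent standard complex normal, put

$$\mathcal N(\varphi)=E[(Y-g(\theta))\varphi(Y,\theta)],$$

$$\|\varphi\|_\sigma^2=E|\varphi(Y,\theta+\sqrt\sigma\zeta)|^2=\sum_{j\ge0}\frac{\sigma^j}{j!}E|\varphi^{(j)}(Y,\theta)|^2 .$$

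**Lemma 3.** *There are constants $\delta>0$, $D\ge2$, $\bar s\ge s$, and scores $\varphi_w$ indexed by $w\in\mathbb C$, with the following properties.*

1. *The family is entire in $(w,t)$, has real Taylor coefficients, and is of exponential type locally uniformly in $w$.*
2. *$\mathcal N(\varphi_w)=1$ for all $w$. Also $\varphi_0=\tilde y/Eg'(\theta)$, and $\varphi_1=2\tilde ye^{-\tilde yt}h(t)$ with $h>0$ on $\mathbb R$.*
3. *The coefficient of $w^k$ is a polynomial in $t$ of degree at most $Dk$.*
4. *For $|w|\le1+\delta$ there is $s_w\in[s,\bar s]$ with $(1+2\delta)\kappa\|\varphi_w\|_{s_w}^2\le s_w$, and $s_1=s$.*

Since $P(Y=y\mid\theta)=e^{\tilde y\theta}/(2\cosh(\theta/2))$, we have $E[\varphi_1(Y,\theta)\mid\theta]=0$ and $E[\varphi_1'(Y,\theta)\mid\theta]<0$. Differentiating the first identity gives $E\varphi_1'=-\mathcal N(\varphi_1)=-1$.

**The estimator.** Set $\varrho=-E[\theta^2\varphi_1']/\gamma^2>0$, and define

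$$A_w=-E\varphi_w',\qquad2\gamma^2B_w=1-\varrho^w-E[(\theta^2/\gamma^2-1)\varphi_w'].$$

For a measure $\mu$, consider the equation

$$\Xi_{w,\mu}(b):=\int x\,\varphi_w(y,x^\top b)\,d\mu+\big(A_w-1+B_w(b^\top b-\gamma^2)\big)b=0.\tag{5}$$

Transposes do not involve complex conjugation.

At $w=1$ we have $A_1=1$ and $B_1=0$, so $\beta$ solves (5) for every $\mu=P\in\mathcal P_n(\varepsilon)$. At $w=0$ we have $A_0=B_0=0$, and the solution is $\int x\varphi_0\,d\mu$. Hence (5) has a unique formal solution $\sum_kb_k(\mu)w^k$. By property 3 and induction, $b_k$ is a polynomial in $\mu$ of degree at most $1+Dk$, with kernels that are real polynomials in the observations.

Put

$$T(\mu)=\sum_{k\le L}b_k(\mu),\qquad L=\lfloor c_1\log n\rfloor,$$

where $c_1$ is chosen below. Let $\hat\beta$ be the U-statistic with $E_P\hat\beta=T(P)$.

**Local solutions.** Let $P_\beta$ be the law with coefficient $\beta$ and standard Gaussian features, so that $dP/dP_\beta=q$. If $\|\beta\|=\gamma$, Gaussian integration by parts gives

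$$\Xi_{w,P_\beta}(\beta)=(\mathcal N(\varphi_w)-1)\beta=0.$$

The Jacobian there has eigenvalue $-1$ on $\beta^\perp$ and $-\varrho^w$ along $\beta$. It is therefore invertible for every complex $w$. On $\mathcal P_n(\varepsilon)$ these identities hold up to $O(\varepsilon)$, locally uniformly in $w$.

Fix $R>1$. For $|w|\le R$, the map $\Xi_{w,P_\beta}$ is bounded independently of $d$ on the complex ball $\|b-\beta\|\le2$. Let $H$ be a holomorphic map into $\mathbb C^d$, with supremum norm $\|H\|$ on $\|b-\beta\|\le1$. Cauchy's estimates and the contraction mapping theorem give the following.

> $(\ast)$ If $\varepsilon$ and $\|H\|$ are below a constant depending on $R$, then $\Xi_{w,P_\beta}+H$ has a unique zero in a fixed small ball around $\beta$. This zero is holomorphic in $(w,H)$ and lies within $C(\varepsilon+\|H\|)$ of $\beta$. The inverse Jacobian at the zero is bounded.

Replacing $P_\beta$ by $fP_\beta$ is a perturbation with $\|H\|\le C\|f-1\|_\infty$.

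**Variance.** Write $T(P+\mu)=\sum_m\int t_m\,d\mu^{\otimes m}$ with symmetric kernels $t_m$. Since centering a kernel reduces its norm, Hoeffding's decomposition gives

$$\operatorname{var}(u^\top\hat\beta)\le\sum_{m=1}^{1+DL}\binom nm^{-1}\|u^\top t_m\|^2_{L^2(P^m)} .$$

Let $(f_k)$ be a real orthonormal basis of $L^2(P_\beta)$, and let $(\zeta_k)$ be independent standard complex normals. Define the complex white noise $\mathcal G$ by $\int f\,d\mathcal G=\sum_k\zeta_k\int f_kf\,dP_\beta$. Wick's formula gives

$$E\Big|\int u^\top t_m\,d\mathcal G^{\otimes m}\Big|^2=m!\,\|u^\top t_m\|^2_{L^2(P_\beta^m)}.$$

Since $q\le e^\varepsilon$ and $m=O(\log n)$, it follows that

$$\operatorname{var}(u^\top\hat\beta)\le(1+o(1))\sum_{m=1}^{1+DL}e^{\varepsilon m}E|u^\top\xi_m^{(L)}|^2,\tag{6}$$

where $\xi_m^{(L)}$ is the coefficient of $z^m$ in $T(P+z\mathcal G/\sqrt n)$.

Let $\xi_m(w,f)$ be the coefficient of $z^m$ in the local solution of (5) with $\mu=fP_\beta+z\mathcal G/\sqrt n$. By uniqueness of the formal solution, $\xi_m^{(L)}$ is the degree-$L$ Taylor polynomial of $w\mapsto\xi_m(w,q)$, evaluated at $w=1$.

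**Lemma 4.** *There are $\varepsilon_0,c,C>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $|w|\le1+\delta$, and let $f$ be complex with $\|f-1\|_\infty\le\varepsilon_0$. For large $n$, all $1\le m\le\log n$ and all unit vectors $u$,*

$$E\|\xi_m\|^2\le a_m+C^mn^{-c},\qquad nE|u^\top\xi_m|^2\le C(1+\delta)^{-m}+C^mn^{-c},\tag{7}$$

*where $a_m\ge0$ and $\sum_ma_m(1+\delta)^m\le s_w$.*

Require $e^\varepsilon\le1+\delta/2$. Choose $c_1<1/D$ so small that the errors $C^mn^{-c}$, weighted by $(1+\delta)^m$ and summed over $m\le1+DL$, are $o(1)$.

By (7) and Cauchy's estimate on $|w|=1+\delta$, replacing $\xi_m^{(L)}$ by $\xi_m(1,q)$ changes $n$ times the sum in (6) by $O((1+\delta)^{-L})=o(1)$, uniformly in $u$. The second bound in (7) now gives $n\operatorname{var}(u^\top\hat\beta)\le C$. Summing (6) over a basis and using the first bound gives $E\|\hat\beta-E\hat\beta\|^2\le s+o(1)$.

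For the sharp constant, apply Cauchy's estimate along $f=1+\omega(q-1)$, with $|\omega|\le c/\varepsilon$. Replacing $\xi_m(1,q)$ by $\xi_m(1,1)$ changes $n$ times the sum by at most $C\varepsilon$. When $f=1$, the law of $\xi_m$ is invariant under orthogonal maps fixing $\beta$. Thus for unit $u\perp\beta$,

$$E|u^\top\xi_m|^2\le E\|\xi_m\|^2/(d-1).$$

The vector $e_1$ is within $C\varepsilon$ of such a $u$, so $n\operatorname{var}(\hat\beta_1)\le s/\kappa+C\varepsilon+o(1)$.

**Bias.** Apply $(\ast)$ with $R=e^{1/c_1}$, decreasing $\varepsilon_1$ if necessary. The solution for $\mu=P$ is holomorphic and bounded on $|w|\le R$, and it equals $\beta$ at $w=1$. Hence $\|T(P)-\beta\|\le CR^{-L}=O(1/n)$. ∎

## B Proofs of Lemmas

### Proof of Lemma 1

**Step 1: a posterior Poincaré inequality.** Let $\mathbf Z$ be the matrix with rows $z_i^\top$. Its density relative to a standard Gaussian matrix is at most $e^{\varepsilon'n}$. Hence, for large $n$, $\|\mathbf Z\|_{\rm op}\le(4+\sqrt\kappa)\sqrt n$ with probability at least $1-e^{-n}$.

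View $W$ as the first $K$ columns of an element of $SO(N)$, with the Hilbert–Schmidt metric. Along a unit-speed geodesic, the first two derivatives of $W$ have Hilbert–Schmidt norm at most one. On the event above, the second derivative of the log-likelihood is therefore bounded in absolute value by

$$\sup\|\nabla_ur\|_{\rm op}\|\mathbf Z\|_{\rm op}^2+\sup\|r\|\sqrt n\,\|\mathbf Z\|_{\rm op}\le C(\kappa)\varepsilon'n .$$

The Ricci curvature of $SO(N)$ is $(N-2)/4$. The Bakry–Émery criterion states that a density $e^{-U}$ with $\mathrm{Ric}+\nabla^2U\succeq k$ has Poincaré constant at most $1/k$ (Anderson, Guionnet and Zeitouni, 2010, Section 4.4). For small $\varepsilon'$ it gives

$$\langle(f-\langle f\rangle)^2\rangle\le C\operatorname{Lip}(f)^2/n .\tag{8}$$

The same holds for the posterior $\langle\cdot\rangle_-$ that omits observation 1, and for products of either posterior with itself.

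**Step 2: overlaps concentrate.** Let $W^*$ be the true matrix, and let $W,W'$ be independent posterior draws. Let $f(W)$ be an entry of $W^{*\top}W$, and put $\tilde f=f-\langle f\rangle_-$. Evaluating $p$ at observation 1, we have

$$\langle f\rangle-\langle f\rangle_-=\langle\tilde fp\rangle_-/\langle p\rangle_- .$$

Condition on $W^*$ and the other observations, on the event that (8) holds for $\langle\cdot\rangle_-$. Then $|\langle\tilde fp\rangle_-|\le Cn^{-1/2}$. Moreover,

$$\int\langle\tilde fp\rangle_-^2\,d\nu=\langle\tilde f(W)\tilde f(W')k(W^\top W')\rangle_-\le Cn^{-3/2}.$$

Here $k(W^\top W')$ is the $\nu$-integral of the product of the two copies of $p$. It is Lipschitz by Gaussian interpolation. The bound follows by centering $k$ and applying Cauchy–Schwarz and (8).

Thus $\|\langle\tilde fp\rangle_-\|_{L^3(\nu)}^2\le Cn^{-4/3}$. Also, $1/\langle p\rangle_-\le\langle1/p\rangle_-$ has bounded moments under $\nu$, and observation 1 has bounded density with respect to $\nu$. Hölder's inequality gives

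$$E(\langle f\rangle-\langle f\rangle_-)^2\le Cn^{-4/3}.$$

By the Efron–Stein inequality, $\operatorname{var}(\langle f\rangle\mid W^*)\le Cn^{-1/3}$. The conditional mean does not depend on $W^*$, by rotation invariance. Given the data, $W^*$ is itself a posterior draw. Together with (8), these facts give $W^\top W'-Q_n\to0$ in probability, under both the full and the leave-one-out posterior.

**Step 3: one observation.** Suppose $Q_n\to Q$, and put $\bar W=\langle W\rangle_-$. By Step 2, each of $W^\top W'$, $W^\top\bar W$ and $\bar W^\top\bar W$ tends to $Q$. For bounded continuous $\Psi$, it follows that

$$E\int\Big(\langle\Psi(y,x_2,W^\top z)\rangle_--E_\xi\Psi(y,x_2,\bar W^\top z+\xi)\Big)^2d\nu\to0 .$$

Indeed, each term in the expanded square integrates $\Psi\otimes\Psi$ against a Gaussian pair whose covariance tends to $\begin{pmatrix}I&Q\\Q&I\end{pmatrix}$.

Given the other data, observation 1 has density $\langle p\rangle_-$. Therefore

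$$E\langle\Phi\rangle^2=E\int\langle\Phi p\rangle_-^2/\langle p\rangle_-\,d\nu.$$

The map $(A,B)\mapsto A^2/B$ is Lipschitz on $\{|A|\le CB\}$, so this converges to (4). Polarization gives the corresponding limit for products. One factor may be a coordinate of $u$, by truncation, because a posterior draw of $u_{(1)}$ has the template's law unconditionally.

**Step 4: the equation for $Q$.** Let $r_i$ be $r$ evaluated at observation $i$, and put $\mathbf B=\sum_iz_ir_i^\top$. For antisymmetric $A$, invariance of Haar measure gives

$$\langle AW+W\operatorname{tr}(AW\mathbf B^\top)\rangle=0.$$

Take $A=e_je_k^\top-e_ke_j^\top$, read row $k$, and sum over $k\ne j$. This yields

$$(N-1)\langle W\rangle=\langle\mathbf B\rangle-\langle W\mathbf B^\top W\rangle .$$

Multiply on the left by $\langle W\rangle^\top/n$ and take expectations. By the law of large numbers, $\mathbf B^\top W/n\to E[ru^\top]$ in $L^2$. Steps 2 and 3 then give

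$$\kappa Q=E[\hat u\hat r^\top]-Q\,E[ru^\top].$$

Gaussian integration by parts shows that $\hat u=v+(I_K-Q)\hat r$ and that $E[ru^\top]$ is symmetric. Also $E[v\hat r^\top]=E[vr^\top]=Q\,E[ur^\top]$. Substituting gives $\kappa Q=(I_K-Q)J(Q)$. ∎

### Proof of Lemma 2

In this proof, $\sigma$ denotes a number in $(0,s]$.

**Step 1: if $Q\in\mathcal S$ and $\lambda(Q)<\rho^2/\sigma$, then $\mathcal E(Q)\le e^{\varepsilon'}\mathcal I(\sigma)$.**

Given $(x_2,u)$, the vector $v'=(I_K-Q)^{-1}v$ is $\mathsf N(\Lambda u,\Lambda)$ and is independent of $y$. For fixed $x_2$, the laws of $(y,v')$ therefore form an exponential family with natural parameter $u\in\mathbb R^K$ and sufficient statistic

$$U=v'+\rho ye_1 .$$

Every $\widehat F$ is thus a function of $(x_2,U)$.

These functions are dense in $L^2(x_2,U)$. To see this, suppose $G(x_2,U)$ is orthogonal to all of them. Then $E[G\mid x_2,u]=0$ almost everywhere, and uniqueness of Laplace transforms gives $G=0$. Consequently,

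$$\mathcal E(Q)=E\operatorname{var}(y\mid x_2,U).$$

Let $c$ attain $\lambda=\lambda(Q)$. Then $\Lambda c=\lambda e_1$, so

$$c^\top U=\rho y+\lambda u_1+\sqrt\lambda Z.$$

If $\lambda=0$, then $\mathcal E(Q)=0$. Otherwise put $\sigma'=\rho^2/\lambda>\sigma$. We have

$$\gamma x_2+(\rho/\lambda)c^\top U-\sigma'/2=\theta+\sqrt{\sigma'}Z+\sigma'\tilde y=\Delta_{\sigma'} .$$

Hence $\mathcal E(Q)\le E(y-g(\Delta_{\sigma'}))^2$. Here $\theta$ has density at most $e^{\varepsilon'}$ relative to $\mathsf N(0,\gamma^2+\rho^2)$. The claim follows from (3) and the monotonicity of $\mathcal I$ in its argument and in $\gamma$.

**Step 2: if a template has $\mathcal E<\kappa/\sigma$ throughout $\mathcal S$, then some larger template has $\lambda<\rho^2/\sigma$ throughout its own set $\mathcal S$.**

By compactness and continuity, there are $F_1,\dots,F_l$ such that $\min_jE(y-\widehat F_j)^2<\kappa/\sigma$ for every $Q\in\mathcal S$. Add one hidden direction for each of them. Put

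$$G_j=g(\theta)-\rho^{-1}\partial_{u_1}a-F_j,\qquad a_\omega=a+\omega\sum_{j=1}^lG_j\,\sqrt e\,\sin u_{K+j}-c_\omega,$$

where $c_\omega$ normalizes the density. For small $\omega>0$ this is a template, because the defining inequalities are strict.

Suppose the claim fails along a sequence $\omega\to0$, with fixed points $Q_\omega$. Pass to a convergent subsequence. By continuity, the limit is a fixed point for $\omega=0$. At $\omega=0$ the new coordinates of $r$ vanish, so the limit has the form $Q\oplus0$ with $Q\in\mathcal S$.

Choose $j$ such that $E(y-\widehat F_j)^2<\kappa/\sigma$ at this $Q$, and take $c=e_1+(\rho/\omega)e_{K+j}$. Uniformly,

$$c^\top r_\omega/\rho\ \longrightarrow\ y-g(\theta)+\rho^{-1}\partial_{u_1}a+G_j\sqrt e\cos u_{K+j}.$$

In the limiting problem, $u_{K+j}$ is standard normal and independent of all other variables. Since $E\sqrt e\cos u_{K+j}=1$, the conditional mean of the right side is $y-\widehat F_j$. By continuity of (4),

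$$\kappa\lambda(Q_\omega)/\rho^2\le c^\top J_\omega(Q_\omega)c/\rho^2\to E(y-\widehat F_j)^2<\kappa/\sigma .$$

This is a contradiction.

**Step 3: iteration.** Since $s<s_\star$, Proposition 1 lets us take $\varepsilon'$ so small that $e^{2\varepsilon'}\sigma\mathcal I(\sigma)<\kappa$ for all $\sigma\le s$. Steps 1 and 2 then turn a template with $\mathcal E<\kappa/\sigma$ into one with

$$\lambda<\rho^2/\sigma\qquad\text{and}\qquad\mathcal E<\kappa/(e^{\varepsilon'}\sigma).$$

Start from $K=1$ and $a=0$, where $\mathcal E\le1/4$. Choose an integer $j\ge0$ with $\sigma=se^{-j\varepsilon'}<4\kappa$. Applying the construction $j+1$ times proves the lemma. ∎

### Proof of Lemma 3

Suppose $\varphi(y,t)=E\tilde\varphi(y,t+\sqrt\sigma Z)$. Hermite expansion gives

$$\|\varphi\|_\sigma^2=E|\tilde\varphi(Y,\theta+\sqrt\sigma Z)|^2,\qquad\mathcal N(\varphi)=E[(Y-g(\theta))\tilde\varphi(Y,\theta+\sqrt\sigma Z)].\tag{9}$$

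Let $\mathcal C_\sigma$ be the convex set of scores with $\mathcal N(\varphi)=1$ and $\kappa\|\varphi\|^2_\sigma<\sigma$.

**Step 1: the endpoints.** The norm of $\varphi_0$ does not depend on $\sigma$, so $\varphi_0\in\mathcal C_{\bar s}$ for some $\bar s\ge s$.

For the other endpoint, take $\sigma=s$ and $\tilde\varphi=2\tilde ye^{-\tilde y\Delta}\tilde h(\Delta)$, where $\Delta=t+s\tilde y$ and $\tilde h$ is a positive trigonometric polynomial. Then $\varphi=2\tilde ye^{-\tilde yt}h(t)$, with

$$h(t)=e^{-s/8}E\tilde h(t+\sqrt sZ)>0.$$

Using Fejér means with growing period, let $\tilde h$ tend boundedly and pointwise to $1/(2\cosh(\Delta/2))$. Then $\tilde\varphi\to Y-g(\Delta_s)$ in $L^2$, and both quantities in (9) tend to $\mathcal I(s)$. Since $\kappa/\mathcal I(s)<s$, normalizing a good approximant gives $\varphi_1\in\mathcal C_s$.

**Step 2: $\mathcal C_\sigma$ is nonempty for every $\sigma\ge s$.** By (9) and the density of polynomials, the supremum of $\mathcal N(\varphi)^2/\|\varphi\|^2_\sigma$ over real polynomial scores is

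$$\mathcal J(\sigma)=E\big(E[Y-g(\theta)\mid Y,\theta+\sqrt\sigma Z]\big)^2 .$$

Step 1 and Cauchy–Schwarz give $s\mathcal J(s)>\kappa$. It suffices to show that $\sigma\mathcal J(\sigma)$ is nondecreasing.

Let $v=\gamma^2\sigma/(\gamma^2+\sigma)$ and $k_y(x)=Eg(2\tilde y(x+\sqrt vZ))$. With $x\sim\mathsf N(0,\gamma^2-v)$,

$$\mathcal J=\sum_yE\,[k_y'^2/k_y]=-\sum_yE\,[k_y(\log k_y)''],$$

where the second equality uses $k_0+k_1=1$. The heat equation gives

$$d\mathcal J/dv=-\sum_yE\big[k_y((\log k_y)'')^2\big].$$

Each $k_y$ is a Gaussian convolution of a log-concave function, so $0\le-(\log k_y)''\le1/v$. Hence $d\mathcal J/dv\ge-\mathcal J/v$, and $v\mathcal J$ is nondecreasing. Both $v$ and $\sigma/v$ increase with $\sigma$, which proves the claim.

**Step 3: an analytic family.** A member of $\mathcal C_\sigma$ also belongs to $\mathcal C_{\sigma'}$ for all $\sigma'$ near $\sigma$. Compactness and convexity therefore give a polygonal path of real scores from $\varphi_0$ to $\varphi_1$ inside $\mathcal C=\bigcup_{s\le\sigma\le\bar s}\mathcal C_\sigma$.

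This path spans a finite-dimensional complex affine space, in which $\mathcal C$ is open. Approximate the path by a real polynomial path on $[0,1]$ with the same endpoints. The polynomial path stays in $\mathcal C$ on a complex neighborhood of $[0,1]$. Compose it with

$$w\mapsto\Big(\sum_{j=1}^lw^j/j\Big)\Big/\Big(\sum_{j=1}^l1/j\Big).$$

This map fixes $0$ and $1$. On the closed unit disc, the numerator has uniformly bounded imaginary part and real part at least $-1$. For large $l$, the disc is therefore mapped into the required neighborhood. We obtain a family $\psi_w$, polynomial in $w$, that lies in $\mathcal C$ for $|w|\le1$.

In the Taylor series of $\psi_w$ in $t$, replace $t^j$ by $(wt)^j$ for every $j>D$. Then add the multiple of $\varphi_0$ that restores $\mathcal N=1$. The resulting family $\varphi_w$ has the same endpoints and satisfies properties 1–3.

The Taylor coefficients are $O(C^j/j!)$, while $\|t^j\|_{\bar s}\le C^j\sqrt{j!}$. The change is thus uniformly small on the unit disc when $D$ is large. Property 4 follows by compactness. ∎

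### Proof of Lemma 4

We first analyze the solution for small $z$, and then read off its Taylor coefficients. Write $\varphi=\varphi_w$.

**Setup.** Let $G(b)=n^{-1/2}\int x\varphi(y,x^\top b)\,d\mathcal G$. Over unit $u$ and $\|b-\beta\|\le1$, the process $u^\top G(b)$ has $L^2$ increments at most $Cn^{-1/2}(\|u-u'\|+\|b-b'\|)$. The Sudakov–Fernique inequality and Gaussian concentration give

$$P(\|G\|>C_0+t)\le e^{-cn(1+t^2)},\qquad t\ge0 .$$

We include a constant shift $v\in\mathbb C^d$ with $\|v\|\le\varepsilon_0$. The lemma concerns $v=0$, and the shift is used in Step 4. For $|z|\le z_0$ small and $\|G\|\le C_0+1$, let $b=b^0+\xi$ be the solution given by $(\ast)$ of

$$\Xi_{w,fP_\beta}(b)+v+zG(b)=0,\tag{10}$$

where $b^0$ is the solution at $z=0$.

Call a Hilbert-space-valued quantity $A$ *regular* if it is a bounded holomorphic function of $zG$. By Cauchy's estimates, its derivative $\partial A$ with respect to $(\zeta_k)$ has operator norm at most $C/\sqrt n$. Its coefficients in $z$ satisfy $\|A_m\|\le C(C\|G\|)^m$.

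Multiply regular quantities by a Lipschitz cutoff $\chi(\|G\|)$ that equals one on $[0,C_0]$ and vanishes beyond $C_0+1$. Multiplying all $\zeta_k$ by a common phase preserves both their law and $\chi$. Hence

$$E[\chi A]=A_0E\chi,\qquad E[\chi^2\|A\|^2]=\sum_m|z|^{2m}E[\chi^2\|A_m\|^2].\tag{11}$$

For $m\le\log n$, removing $\chi$ from a coefficient costs $O(e^{-cn})$. Derivatives of $\chi$ contribute the same order of error to the Gaussian Poincaré inequality and to integration by parts. We suppress $\chi$ from now on.

By (11) and the Poincaré inequality, a regular scalar differs from its value at $z=0$ by $O(n^{-1/2})$ in $L^2$. Take $z$ real, and put $t=z^2$ and $\sigma(t)=E\|\xi\|^2$.

**Step 1: the logits.** The Poincaré inequality gives $\|\xi\|^2=\sigma(t)+O_{L^2}(n^{-1/2})$. The scalars $\xi^\top\xi$, $\xi^\top\beta$, $\xi^\top b^0$ and $\xi^\top\overline{b^0}$ are regular and vanish at $z=0$, so they are $O_{L^2}(n^{-1/2})$.

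For a fresh Gaussian $x$, consider the real and imaginary parts of $(x^\top\beta,x^\top b^0,x^\top\xi)$. Their covariance is therefore within $O_{L^2}(n^{-1/2})$ of the corresponding covariance for $(x^\top\beta,x^\top b^0,\sqrt{\sigma(t)}\zeta)$. For any score $\psi$, Gaussian interpolation yields

$$E\int|\psi(y,x^\top b)|^2dP_\beta=\mathcal K_\psi(\sigma(t))+O(n^{-1/2}),\tag{12}$$

where

$$\mathcal K_\psi(\sigma)=\sum_{j\ge0}\frac{\sigma^j}{j!}\int|\psi^{(j)}(y,x^\top b^0)|^2dP_\beta .$$

**Step 2: an equation for $\sigma$.** The Jacobian of $\Xi=\Xi_{w,fP_\beta}$ is $-\alpha(b)I_d+M(b)$, where $\alpha$ is scalar, $\alpha(b^0)=1+O(\varepsilon_0)$, and

$$M(b)=\int\varphi'f\,(xx^\top-I_d)\,dP_\beta+2B_wbb^\top .$$

Bessel's inequality for Hermite polynomials gives $\|M(b)\|_{\rm HS}\le C$.

The remainder $\mathcal R=\Xi(b)-\Xi(b^0)+\alpha(b^0)\xi$ is regular and vanishes at $z=0$. Its derivative is

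$$\partial\mathcal R=(\alpha(b^0)-\alpha(b))\,\partial\xi+M(b)\,\partial\xi .$$

We have $\|\partial\xi\|_{\rm op}\le C/\sqrt n$, and hence $\|\partial\xi\|_{\rm HS}\le C$. Since $\alpha(b)$ is a regular scalar, $E\|\partial\mathcal R\|_{\rm HS}^2\le C/n$. The Poincaré inequality gives $E\|\mathcal R\|^2\le C/n$. By (10),

$$\alpha(b^0)\xi=zG(b)+O_{L^2}(n^{-1/2}).\tag{13}$$

Next we compute $E\|G(b)\|^2$. Let $\Gamma$ be minus the inverse Jacobian of (10). It is bounded and symmetric, and

$$\partial_kb=zn^{-1/2}\,\Gamma\int f_k\,x\varphi\,dP_\beta .\tag{14}$$

For holomorphic $h_k$, complex Gaussian integration by parts gives

$$E\Big|\sum_k\zeta_kh_k\Big|^2=E\sum_k|h_k|^2+E\sum_{k,l}\partial_lh_k\,\overline{\partial_kh_l}.$$

Apply this with $h_k=\int f_kx_j\varphi(y,x^\top b)\,dP_\beta$, and sum over $j$. By (14),

$$E\|G(b)\|^2=\frac1nE\int\|x\|^2|\varphi|^2dP_\beta+\frac t{n^2}E\sum_j\operatorname{tr}(M_j\Gamma\overline{M_j}\,\overline\Gamma)+O(e^{-cn}),$$

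where $M_j=\int x_j\varphi'\bar\varphi\,xx^\top dP_\beta$.

Expanding $x^{\otimes3}$ in Hermite polynomials and using Bessel's inequality gives $\sum_j\|M_j\|_{\rm HS}^2\le Cd$. The trace term is therefore $O(1/n)$. Also $\|x\|^2=d+O_{L^2}(\sqrt d)$. Combining these facts with (12) and (13), we obtain

$$\sigma(t)=\frac{t\,d/n}{|\alpha(b^0)|^2}\,\mathcal K_\varphi(\sigma(t))+O(n^{-1/2}),\qquad0\le t\le z_0^2 .\tag{15}$$

**Step 3: the coefficients.** Let $\bar\sigma(t)=\sum_{m\ge1}a_mt^m$ be the power series that solves (15) without the error term. Its coefficients are nonnegative.

We have $\mathcal K_\varphi(s_w)=\|\varphi_w\|^2_{s_w}+O(\varepsilon_0)$. By property 4 of Lemma 3, for small $\varepsilon_0$ and large $n$, the error-free right side of (15) at $t=1+\delta$ maps $[0,s_w]$ into itself. Iterating from zero gives $\bar\sigma(1+\delta)\le s_w$.

For small $t$ the same map is a contraction, so $\sigma-\bar\sigma=O(n^{-1/2})$ on a fixed real interval starting at zero. By (11), both functions are holomorphic and bounded on a fixed disc about zero. The two-constants theorem gives $\sigma-\bar\sigma=O(n^{-c})$ on a smaller disc. Cauchy's estimate now proves the first bound in (7).

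Let $\ell$ be the antiderivative of $\varphi$ in its second argument that vanishes at zero. Let $\ell_m(v)\in L^2(P_\beta)$ be the coefficient of $z^m$ in $\ell(y,x^\top b)$. The series $\mathcal K_\ell(\bar\sigma(t))$ has nonnegative coefficients and is bounded at $t=1+\delta$. The same argument, applied to (12) with $\psi=\ell$, gives

$$E\|\ell_m(v)\|^2\le C(1+\delta)^{-m}+C^{m+1}n^{-c}.\tag{16}$$

**Step 4: a fixed direction.** The derivative of $b$ with respect to $v$ is $\Gamma$. By (14) and the symmetry of $\Gamma$,

$$\partial_k(u^\top b)=\frac z{\sqrt n}\int f_k\,\frac{d}{d\omega}\ell\big(y,x^\top b|_{v=\omega u}\big)\Big|_{\omega=0}\,dP_\beta .$$

A homogeneous holomorphic polynomial $A$ of degree $m$ in $(\zeta_k)$ satisfies $mE|A|^2=E\|\partial A\|^2$. Take coefficients of $z^m$ in the last display and apply Cauchy's estimate in $\omega$:

$$nm\,E|u^\top\xi_m|^2=E\Big\|\frac d{d\omega}\ell_{m-1}(\omega u)\Big|_{\omega=0}\Big\|^2\le\varepsilon_0^{-2}\sup_{|\omega|=\varepsilon_0}E\|\ell_{m-1}(\omega u)\|^2 .$$

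Together with (16), this proves the second bound in (7). ∎
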